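# Distributed Solution of Markov Chain and Block-Dominant Systems with Polylogarithmically Many Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Newton methods for reinforcement learning spend their communication on linear systems. Published solvers with almost optimal round complexity require a symmetric scalar Laplacian. Bellman equations, however, are not symmetric, and multitask Hessians are not scalar. In this paper, we show that every polynomially conditioned block diagonally dominant system with blocks of constant size, symmetric or not, can be solved by polylogarithmically many averages over connected clusters of the network. The converse also holds, so on every network the two problems have the same round complexity up to polylogarithmic factors. In particular, any policy with polynomial horizon can be evaluated in $\tilde O(\sqrt n+D)$ rounds on $n$ nodes with diameter $D$, and in $\tilde O(D)$ rounds on planar networks. The solver uses a new preconditioner read off from the sign patterns of random Cauchy fields.

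## 1 Introduction

Second-order methods are attractive for reinforcement learning over networks because they need few iterations. Each iteration, however, solves a linear system whose rows belong to different processors. In their work on multitask reinforcement learning, Tutunov, Kim and Bou-Ammar [1] compute Newton directions with a Chebyshev solver. It takes $O(\sqrt\chi\log(1/\epsilon))$ rounds on a Laplacian with condition number $\chi$. This cost can be polynomial in the size of the network even when its diameter is small. Moreover, many systems of interest are not Laplacians. Evaluating a policy involves an irreversible Markov chain, and coupling tasks produces matrix-valued entries.

Two lines of work address these difficulties separately. The first removes the polynomial dependence on conditioning. Forster et al. [2] solve Laplacian systems in $n^{o(1)}(\sqrt n+D)$ rounds and show that $\tilde\Omega(\sqrt n+D)$ rounds are necessary. Anagnostides et al. [3] adapt both bounds to the topology of the network, again with an $n^{o(1)}$ gap. These are the results closest to ours, and both concern symmetric scalar matrices.

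The second line widens the class of matrices in centralised models. Nearly linear work and polylogarithmic depth suffice for symmetric diagonally dominant systems [4] and their Hermitian block versions [5]. Directed Laplacian and M-matrix systems can be solved in nearly linear sequential time [6–9]. These solvers repeatedly square or eliminate and then sparsify. This creates edges that do not exist in the network.

In this paper, we give one distributed solver for all these classes and for their common generalisation, nonsymmetric block-dominant matrices. Its only nonlocal operation is averaging over disjoint connected clusters, which it uses polylogarithmically many times. Our contributions are:

1. **Near-optimal communication on every network.** Solving dominant systems is equivalent to cluster averaging. For this much larger class, we match the Laplacian lower bounds of [2, 3] up to polylogarithmic factors.
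2. **A structure theorem.** After diagonal scaling, every dominant matrix has left and right preconditioners that make its condition number polylogarithmic. Each is a sum of polylogarithmically many block-diagonal matrices, with rank-one blocks on connected clusters.
3. **A parallel solver.** The same method has nearly linear work and polylogarithmic depth. For general nonsymmetric block-dominant systems, we know of no earlier nearly linear algorithm, even a sequential one.

Several ingredients have precedents. The additive form of the preconditioner follows Bramble, Pasciak and Xu [10], and clustering by smoothed random vectors is used in algebraic multigrid [11]. Repeatedly halving a diagonal shift appears in [12], and building a distributed data structure one scale at a time appears in [13]. Our diagonal scaling follows [6, 9]. Our clusters combine Cauchy sketches and their signs [14, 15] with an exponential race, as in [16]. The analysis draws on the entropy method for random walks [17] and on the invariance of capacity under time reversal [18].

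## 2 Background

**Communication.** The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and diameter $D$. We count rounds in the CONGEST model, where local computation is free and each edge carries $O(\log n)$ bits per round. The notation $\tilde O$ hides powers of $\log n$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Our algorithm uses two kinds of *steps*. In an *exchange*, each node sends one number to each neighbour. In a *cluster average*, each node holds a number and knows which of its edges lie in a given set $F\subseteq\mathcal E$. It must learn the average over its connected component of $(\mathcal V,F)$. This is a ratio of two minor-aggregations in the sense of [13], so the following bounds apply.

**Fact 1** [13, 19–21]**.** *A cluster average of numbers with polylogarithmically many bits can be computed with high probability:*

- *in $\tilde O(\sqrt n+D)$ rounds on any network;*
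- *in $\tilde O(D)$ rounds if $\mathcal G$ excludes a fixed minor;*
- *in $\tilde O(\mathrm{SQ}(\mathcal G))$ rounds if the nodes know $\mathcal G$, where $\mathrm{SQ}$ is the shortcut quality of [21];*
- *with $\tilde O(|\mathcal E|)$ work and $\tilde O(1)$ depth on a parallel machine.*

**Dominant matrices.** Let $M$ consist of real $k\times k$ blocks $M_{vv'}$, which vanish unless $v=v'$ or $\{v,v'\}\in\mathcal E$. Node $v$ knows its block row and its part $b_v\in\mathbb R^k$ of the right-hand side. It must output its part of the solution. As in [22], compare $M$ with the $n\times n$ matrix
$$\langle M\rangle_{vv}=\sigma_{\min}(M_{vv}),\qquad \langle M\rangle_{vv'}=-\|M_{vv'}\|\quad(v\ne v').$$

We call $M$ **$\kappa$-dominant** if $\|M_{vv}\|\le\kappa$ for all $v$, and $\langle M\rangle z\ge z$ for some $z\in[1,\kappa]^n$. The nodes know $n$ and $\kappa$, but not $z$.

Taking $z=\mathbf 1$ gives row diagonal dominance, with arbitrary signs. More generally, whenever $\langle M\rangle$ is a nonsingular M-matrix, a multiple of $M$ is $\kappa$-dominant with $\kappa=\|\langle M\rangle^{-1}\|_\infty\max_v\|M_{vv}\|$. To see this, take $z$ proportional to $\langle M\rangle^{-1}\mathbf 1$. Complex entries correspond to $k=2$.

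Singular Laplacians and connection Laplacians $L$ are covered by regularisation. The matrix $I+tL$ is dominant. For $b$ in the range of $L$, the vector $t(I+tL)^{-1}b$ approximates $L^\dagger b$ with relative error at most $\|L^\dagger\|/t$.

## 3 Newton Steps as Dominant Systems

The variational scheme of [1] alternates between improving policies and fitting coupled parameters. We describe a network version of each problem.

**Policy improvement.** Let the states of a Markov decision process be the nodes, with transitions along edges, discount $\gamma$ and horizon $H=1/(1-\gamma)$. If a policy has transition matrix $\mathcal P$, evaluating it means solving a system in $H(I-\gamma\mathcal P)$. This matrix is $H$-dominant.

Maximising reward minus the Kullback–Leibler divergence from a prior policy $\pi_0$ amounts to finding the fixed point $V^\star$ of
$$(\mathcal TV)_s=\log\sum_a\pi_0(a|s)\exp\Big(\mathcal R(s,a)+\gamma\sum_{s'}p(s'|s,a)V_{s'}\Big).$$
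The Jacobian of $\mathcal T$ is $\gamma\mathcal P_V$ for a stochastic matrix $\mathcal P_V$. Newton's method, a form of policy iteration [23], is
$$V^+=V+(I-\gamma\mathcal P_V)^{-1}(\mathcal TV-V).\tag{1}$$

**Parameter sharing.** Let node $v$ hold a loss $f_v$ on $\mathbb R^k$ with $I\preceq\nabla^2f_v\preceq\Gamma I$ and a $\delta$-Lipschitz Hessian. Given weights $c_{vv'}\ge0$ and orthogonal inter-task maps $O_{vv'}=O_{v'v}^\top$, consider
$$\min_\theta\ \sum_v f_v(\theta_v)+\frac12\sum_{\{v,v'\}\in\mathcal E}c_{vv'}\|\theta_v-O_{vv'}\theta_{v'}\|^2.\tag{2}$$
Its Hessian is $\kappa$-dominant with $\kappa=\Gamma+\max_v\sum_{v'}c_{vv'}$. The consensus constraint of [1] is the limit of large weights with $O_{vv'}=I$.

## 4 Scalable Solution of Dominant Systems

We first treat a normal form. A block matrix $A$ is **$\kappa$-balanced** if
$$A_{vv}=d_vI,\qquad A_{vv'}=-w_{vv'}U_{vv'},\qquad d_v\le\kappa,\quad w_{vv'}\ge0,\quad\|U_{vv'}\|\le1,$$
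and the scalar matrix $\bar A$, with diagonal $d_v$ and off-diagonal entries $-w_{vv'}$, has all row and column sums at least $1$. Here $w_{vv'}=0$ unless $\{v,v'\}\in\mathcal E$. The matrices $A^\top$ and $\bar A$ are then balanced too. Appendix B.5 reduces dominant matrices to balanced ones.

For a sufficiently large constant $c_0$, put
$$m=\lceil c_0(k+\log(n\kappa))\rceil,\qquad J=\lceil\log_2 4\kappa\rceil,\qquad A_j=A+(2^j-1)I\quad(0\le j\le J).$$

### 4.1 Cluster-Based Preconditioners

Let $B$ be $A_j$ or $A_j^\top$. Write $w$, $U$ and $\bar B$ for its data, and let $\mu=\bar B\mathbf 1$. A **sample of $B$** is the following random matrix $Z$.

1. Each node $u$ independently draws a Cauchy vector $(X_u,\Xi_u)=\sqrt{\pi/2}\;g/|g_0|\in\mathbb R^m\times\mathbb R^k$, where $g\in\mathbb R^{m+k}$ and $g_0\in\mathbb R$ are independent standard Gaussians.
2. Define fields $Y_v\in\mathbb R^m$ and $W_v\in\mathbb R^k$ by
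$$(\bar BY)_v=\mu_vX_v,\qquad(BW)_v=\mu_v\Xi_v.\tag{3}$$
3. Delete each edge whose endpoints have different sign vectors $\operatorname{sgn}Y_v\in\{\pm1\}^m$. The remaining components are the *clusters*.
4. Put
$$a_v=\Big(1-\sum_{q=1}^m\operatorname{dist}\big(|Y_{v,q}|,[1,m^3]\big)^2\Big)_+,\qquad\varphi_v=\frac{a_vW_v}{\max(m^5,\|W_v\|)}.$$
Let $\varphi^C$ equal $\varphi$ on the cluster $C$ and zero elsewhere.
5. Set
$$\beta_C=\sum_{v\in C}\Big(\mu_v+\|(B\varphi^C)_v\|+\|\varphi_v\|\sum_{v'\notin C}w_{v'v}\Big),\qquad Z=\sum_C\frac{\varphi^C(\varphi^C)^\top}{\beta_C}.\tag{4}$$

Multiplication by $Z$ takes two cluster averages, one for $\langle\varphi^C,x\rangle$ and one for $\beta_C$, since the cluster size cancels.

Because Cauchy vectors have heavy tails, the field at a node is often dominated by one source $u$, which the signs identify. The cluster then carries a piece of block column $u$ of $B^{-1}$. The weight $\beta_C$ bounds an $\ell_1$ norm of $B\varphi^C$. Using this weight in place of the usual quadratic energy is what makes symmetry unnecessary.

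Draw $N=72m^{50}$ independent samples $Z_{i,t}$ of each $A_i$, and likewise $Z'_{i,t}$ of each $A_i^\top$. Define
$$P_j=\frac1N\sum_{i=j}^J\sum_{t=1}^NZ_{i,t},\qquad P_j'=\frac1N\sum_{i=j}^J\sum_{t=1}^NZ'_{i,t}.$$

**Theorem 1.** *With probability at least $1-2^{-m}$, for every $j$, all singular values of $(P_j')^{1/2}A_jP_j^{1/2}$ lie in $[\,1/(6m^{24}),\,m\,]$.*

### 4.2 Solution Methodology

Given these preconditioners, we solve $A_jx=b$ by iterating
$$x\leftarrow x+m^{-2}P_jA_j^\top P_j'(b-A_jx).\tag{5}$$
For $A_j^\top$, the two preconditioners exchange roles.

Drawing a sample itself requires the solves in (3). We therefore work downwards from $j=J$, where $A_J$ is close to a multiple of the identity. A solver for $A_{j+1}$ produces the samples at level $j$, and these define a new solver (5) for $A_j$. The new solver uses the stored samples and never calls the old solver. Hence the costs of the levels add.

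Below, numbers in inputs and messages have $O(k+\log(n\kappa/\epsilon))$ bits.

**Theorem 2.** *Fix $c>0$, and let $M$ be $\kappa$-dominant with block size $k$. There is a randomised set-up phase of $(k+\log(n\kappa))^{O(1)}$ steps after which, with probability at least $1-n^{-c}$, the following holds. For every $b$ with $\max_v\|b_v\|\le1$ and every $\epsilon\in(0,1)$, the nodes compute $x$ with $\|x-M^{-1}b\|\le\epsilon$ in*
$$(k+\log(n\kappa))^{O(1)}\log(2/\epsilon)$$
*steps. Each step is an exchange or a cluster average.*

## 5 Consequences & Results

Call a system *polynomial* if $k=O(1)$ and $\kappa,1/\epsilon\le n^{O(1)}$.

**Communication Overhead & Running Times.** Theorem 2 and Fact 1 give the following. For the parallel bound, we count arithmetic operations, square roots and Gaussian draws. The algorithm performs $\tilde O(|\mathcal E|)$ of these between steps.

**Corollary 1.** *With high probability, polynomial dominant systems are solved in $\tilde O(\sqrt n+D)$ rounds on any network, in $\tilde O(D)$ rounds on networks excluding a fixed minor, and in $\tilde O(\mathrm{SQ}(\mathcal G))$ rounds when the topology is known. They are also solved with $\tilde O(|\mathcal E|)$ work and $\tilde O(1)$ depth.*

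Laplacian systems already require $\tilde\Omega(\sqrt n+D)$ rounds in the worst case [2, Theorem 2], and $\tilde\Omega(\mathrm{SQ}(\mathcal G))$ rounds on each network [3, Proposition 1.1].

**Effect of Graph Topology.** Optimality can also be stated without shortcuts or knowledge of the topology.

**Corollary 2.** *On every network, solving polynomial dominant systems and computing cluster averages of numbers in $[-1,1]$ to inverse-polynomial accuracy reduce to each other with polylogarithmic overhead in rounds.*

*Proof.* One direction is Theorem 2. For the other, let $L_F$ be the Laplacian of $(\mathcal V,F)$. Its positive eigenvalues are at least $n^{-2}$, and projection onto its kernel is cluster averaging. The matrix $I+tL_F$ is $(1+tn)$-dominant, and $(I+tL_F)^{-1}b$ is within $n^2\|b\|/t$ of the vector of averages. ∎

**Newton Methods for Reinforcement Learning.** Both methods of Section 3 can now be run with only polylogarithmic dependence on the horizon, the coupling weights and the local condition numbers.

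**Corollary 3.** *Within distance one of the solution, a Newton step for (1) or (2) takes $(k+\log(n\kappa/\epsilon))^{O(1)}$ steps, where $k=1$ and $\kappa=H$ for (1). With high probability it satisfies, respectively,*
$$\|V^+-V^\star\|_\infty\le\tfrac H2\|V-V^\star\|_\infty^2+\epsilon,\qquad\|\theta^+-\theta^\star\|\le\tfrac\delta2\|\theta-\theta^\star\|^2+\epsilon.$$

*Proof.* Round the entries, rescale, and apply Theorem 2 to compute the step within $\epsilon$. The exact step (1) satisfies
$$V^+-V^\star=(I-\gamma\mathcal P_V)^{-1}\big[\mathcal TV+\gamma\mathcal P_V(V^\star-V)-\mathcal TV^\star\big].$$
The inverse has $\ell_\infty$ norm $H$. The second derivative of $(\mathcal TV)_s$ in a direction $y$ is a variance bounded by $\|y\|_\infty^2$. This gives the first bound. The second is the standard Newton estimate for a $1$-strongly convex function with a $\delta$-Lipschitz Hessian. ∎

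## 6 Conclusions & Future Work

We showed that a network can solve any polynomial dominant system almost as fast as it can average over clusters. The guarantee is asymptotic. We have not optimised the powers of the logarithm, and they are far too large for direct use. Natural next questions are to reduce them, to find the best dependence on the block size, and to remove the randomness.

## A Algorithmic Details

**Algorithm 1: Set-up for a balanced matrix $A$**

For $j=J,J-1,\dots,0$:

1. Draw the Cauchy vectors for $N$ samples of $A_j$ and $N$ samples of $A_j^\top$.
2. Compute their fields (3) within $2^{-3m}$. To solve $A_jx=b$, use $O(m)$ iterations of
$$x\leftarrow x+2^{-J}(b-A_Jx)\quad\text{if }j=J,\qquad x\leftarrow A_{j+1}^{-1}(b+2^jx)\quad\text{if }j<J.\tag{6}$$
Apply $A_{j+1}^{-1}$ by (5). Treat transposes in the same way.
3. Store the clusters, the vectors $\varphi_v$ and the summands of $\beta_C$.

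The fields $Y$ require solves in $\bar A_j$ and its transpose. We therefore run the algorithm first on $\bar A$, which is its own scalar matrix, and then on $A$ with fresh randomness.

## B Theoretical Guarantees

Sections B.1–B.3 analyse one sample. Section B.4 proves Theorem 1, and Section B.5 proves Theorem 2. We take $c_0$ large enough that $J+1\le m$ and that each polynomial in $m,n,\kappa$ arising below is at most $e^{m/100}$.

In B.1–B.3, $B$ is $A_j$ or $A_j^\top$, with $\mu=\bar B\mathbf 1$ and $\nu=\bar B^\top\mathbf 1$. The entries of both vectors lie in $[2^j,9\kappa]$, and $\|B\|\le18\kappa$. We have
$$(\bar Bf)_v=\mu_vf_v+\sum_{v'}w_{vv'}(f_v-f_{v'}),\qquad(Bf)_v=\mu_vf_v+\sum_{v'}w_{vv'}(f_v-U_{vv'}f_{v'}).$$

### B.1 Green Function Properties

Let $G=\bar B^{-1}$. Comparing Neumann series term by term gives $\|(B^{-1})_{vu}\|\le G_{vu}$. Define
$$R_{vu}=G_{vu}\mu_u,\qquad Q_{vu}=(B^{-1})_{vu}/G_{vu},$$
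with $Q_{vu}=0$ if $G_{vu}=0$. Since $G\mu=\mathbf 1$, the rows of $R$ are probability vectors. Write $|Q|=\|Q\|_F/\sqrt k$, so that $|Q_{vu}|\le1$. With $d_v=\bar B_{vv}$, the equations for the two inverses are
$$d_vR_{vu}=\sum_{v'}w_{vv'}R_{v'u}+\mu_u1_{v=u},\qquad d_vR_{vu}Q_{vu}=\sum_{v'}w_{vv'}R_{v'u}U_{vv'}Q_{v'u}+\mu_u1_{v=u}I.\tag{7}$$
In particular, if $R_{vu}=0$ and $w_{vv'}>0$, then $R_{v'u}=0$.

**Lemma 1 (time reversal).** *If $f\ge0$ and $Gf\le c\mathbf 1$, then $G^\top f\le cm\mathbf 1$.*

*Proof.* Fix $u$ and $s>0$, and suppose $\mathcal S=\{v:G_{vu}>s\}$ is nonempty. By (7) and $\sum_{v'}w_{vv'}<d_v$, column $u$ of $G$ is maximal at $u$. So $u\in\mathcal S$.

Put $e^\top=\mathbf 1^\top(G_{\mathcal S\mathcal S})^{-1}$. The matrix $(G_{\mathcal S\mathcal S})^{-1}$ is a Schur complement of $\bar B$. Substituting $\mathbf 1^\top\bar B=\nu^\top$ into its formula gives
$$e^\top=\nu_{\mathcal S}^\top-\nu_{\mathcal S^c}^\top(\bar B_{\mathcal S^c\mathcal S^c})^{-1}\bar B_{\mathcal S^c\mathcal S}\ge0.$$
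Column $u$ of $e^\top G_{\mathcal S\mathcal S}=\mathbf 1^\top$ shows that $\sum_ve_v\le1/s$. Hence
$$\sum_{v\in\mathcal S}f_v=e^\top G_{\mathcal S\mathcal S}f_{\mathcal S}\le c/s.$$
Also $\sum_vf_v=\nu^\top Gf\le9n\kappa c$, and $G_{vu}\le1$. Integrating over level sets,
$$\sum_vG_{vu}f_v\le c\int_0^1\min(9n\kappa,1/s)\,ds\le cm.\qquad∎$$

Let $h(r)=r\log r-r+1\ge0$. We measure the variation of column $u$ at $v$ by
$$\mathcal I_u(v)=\mu_vR_{vu}+\sum_{v'}w_{vv'}\Big[R_{vu}\,h\Big(\frac{R_{v'u}}{R_{vu}}\Big)+R_{v'u}\,|U_{vv'}Q_{v'u}-Q_{vu}|^2\Big],$$
with $\mathcal I_u(v)=0$ if $R_{vu}=0$. Put $\mathcal I(v)=\sum_u\mathcal I_u(v)$, and note that $\mathcal I(v)\ge\mu_v$.

**Lemma 2 (entropy).** *For every $u$, we have $\sum_v\mathcal I_u(v)\le m\mu_u$ and $\sum_vR_{vu}\mathcal I(v)\le m^2\mu_u$.*

*Proof.* Let $\mathcal H_u(v)=R_{vu}(2-\log R_{vu}-|Q_{vu}|^2)$. We claim that
$$\mathcal I_u\le\bar B\mathcal H_u.\tag{8}$$
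Both sides vanish where $R_{vu}=0$, so let $p=R_{vu}>0$. The function $\eta(t)=t-t\log t$ satisfies
$$\eta(p)-\eta(q)=-(p-q)\log p+p\,h(q/p).$$
Together with the first equation of (7), this gives
$$(\bar B\,\eta(R_{\cdot u}))_v=\mu_vp-\mu_u1_{v=u}\log p+\sum_{v'}w_{vv'}\,p\,h(R_{v'u}/p).$$
The middle term is nonnegative.

Next, (7) expresses $Q_{vu}$ as a weighted mean of the matrices $U_{vv'}Q_{v'u}$ and $I$. The variance identity and $|UQ|\le|Q|$ give
$$\sum_{v'}w_{vv'}R_{v'u}|U_{vv'}Q_{v'u}-Q_{vu}|^2\le\sum_{v'}w_{vv'}R_{v'u}|Q_{v'u}|^2+\mu_u1_{v=u}-d_vp|Q_{vu}|^2.$$
The right side equals $\bar B[R_{\cdot u}(1-|Q_{\cdot u}|^2)]$ at $v$. Adding the two relations proves (8).

Since $\nu^\top R=\mu^\top$, the numbers $\nu_vR_{vu}/\mu_u$ sum to one over $v$. Summing (8) over $v$ and applying Jensen's inequality,
$$\sum_v\mathcal I_u(v)\le\sum_v\nu_vR_{vu}(2-\log R_{vu})\le\mu_u(2+\log(9n\kappa))\le m\mu_u.$$
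Summing (8) over $u$ and applying $G$ gives $G\mathcal I\le(2+\log n)\mathbf 1\le m\mathbf 1$. Lemma 1 now yields the second bound. ∎

### B.2 Poisson Representation

Give each node $u$ an independent unit-rate Poisson process $T_{u1}<T_{u2}<\cdots$, which we call its *clock*. Attach independent standard Gaussian marks $(g_{ui},\xi_{ui})\in\mathbb R^m\times\mathbb R^k$. Following [24], we may take
$$(X_u,\Xi_u)=\sum_i(g_{ui},\xi_{ui})/T_{ui}.$$
Indeed, given the clocks, this Gaussian series converges in $L^2$ in any order. Its characteristic function is
$$\exp\Big(-\int_0^\infty\big(1-e^{-\|t\|^2/(2\tau^2)}\big)\,d\tau\Big)=e^{-\sqrt{\pi/2}\,\|t\|},$$
which is that of the Cauchy vector in Section 4.1.

Fix $v$. Sort the times $T_{ui}/R_{vu}$, over all $u$ with $R_{vu}>0$, as $\tau_1<\tau_2<\cdots$. Let $\ell_i$ be the node from which $\tau_i$ comes, and let $(g_i,\xi_i)$ be its mark. By superposition, $(\tau_i)$ is a unit-rate Poisson process and the labels $\ell_i$ are i.i.d. with law $R_{v\cdot}$. Times, labels and marks are independent. By (3),
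$$Y_v=\sum_ig_i/\tau_i,\qquad W_v=\sum_iQ_{v\ell_i}\xi_i/\tau_i.\tag{9}$$

Call $\ell(v)=\ell_1$ the *leader* of $v$. If $\ell(v)=u$, the first mark is $(g_{u1},\xi_{u1})$. Put $s_v^2=\sum_i\tau_i^{-2}$. Given the clocks, $Y_v\sim\mathcal N(0,s_v^2I)$, and $W_v$ is an independent centred Gaussian with covariance at most $s_v^2I$.

For $\sigma\in\{\pm1\}^m$, define
$$\mathcal K_\sigma=\{y:1\le\sigma_qy_q\le m^3\text{ for all }q\},\qquad\psi_\sigma(y)=(1-\operatorname{dist}(y,\mathcal K_\sigma)^2)_+.$$
Then $\psi_\sigma(Y_v)$ equals $a_v$ if $\operatorname{sgn}Y_v=\sigma$, and is zero otherwise. Since $a_v>0$ forces $\|Y_v\|_\infty\le2m^3$,
$$\Pr(a_v>0\mid\text{clocks})\le\min\{1,(2m^3/s_v)^m\}.\tag{10}$$

Write $\sigma(u)=\operatorname{sgn}g_{u1}$.

**Lemma 3.** *With probability at least $1-e^{-m/4}$, the following hold for all $u,v$:*

1. *If $\operatorname{sgn}Y_v=\sigma(u)$, then $\ell(v)=u$.*
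2. *If $a_v>0$, then $s_v\le m^4$.*
3. *$\|W_v\|\le ms_v$, $\|\xi_{v1}\|\le m$ and $\|(X_v,\Xi_v)\|\le2^m$.*

*Proof.* Condition on the clocks. If $\ell(v)\ne u$, the coefficient of $g_{u1}$ in $Y_v$ is not the largest, so it is at most $s_v/\sqrt2$. Corresponding coordinates of $g_{u1}$ and $Y_v$ then have correlation at most $1/\sqrt2$. Their signs agree with probability at most $3/4$, independently across coordinates. So item 1 fails for a given pair with probability at most $(3/4)^m$.

By (10), item 2 fails with probability at most $(2/m)^m$. As $k\le m$, each Gaussian bound in item 3 fails with probability at most $2me^{-m/2}$. The last bound fails with unconditional probability $O(m^22^{-m})$, because each coordinate is Cauchy. A union bound completes the proof. ∎

Call this event $\Omega$. Let $\mathcal C_u$ be the set of clusters with sign vector $\sigma(u)$. On $\Omega$, every node of these clusters has leader $u$, so the sets $\mathcal C_u$ are disjoint. Moreover, $\varphi_v=a_vW_v/m^5$ for all $v$.

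**Lemma 4.** *The number $\alpha=\mathbb E[\psi_{\operatorname{sgn}g_1}(Y_v)/\tau_1]$ is finite, does not depend on $v$, and is at least $1/25$.*

*Proof.* Finiteness follows from (10) and $1/\tau_1\le s_v$. Independence of $v$ follows from (9). For a suitable absolute constant $c_1$, consider three independent events:

- $\tau_1\in[m^{-2}/2,m^{-2}]$, of probability at least $m^{-2}/4$;
- $\sum_{i\ge2}(\tau_i-\tau_1)^{-2}\le c_1^2$, of probability at least $1/2$;
- all coordinates of $g_1$ have modulus in $[1/(4m),2\sqrt m]$, of probability at least $1/2$.

Given these, Markov's inequality shows that $\|\sum_{i\ge2}g_i/\tau_i\|\le2c_1\sqrt m$ with probability at least $3/4$. The coordinates of $g_1/\tau_1$ have modulus in $[m/4,4m^{5/2}]$, so then $Y_v\in\mathcal K_{\operatorname{sgn}g_1}$. As $1/\tau_1\ge m^2$, we get $\alpha\ge3/64$. ∎

### B.3 Cluster Weight Bounds

Define $\rho(t)=\min(t,t^2)$ and
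$$\Delta_{vv'}=(Y_{v'}-Y_v,\ U_{vv'}W_{v'}-W_v),\qquad\Sigma_v=\sum_{v'}w_{vv'}\,\rho(\|\Delta_{vv'}\|).$$

**Lemma 5.** *On $\Omega$, every cluster satisfies*
$$\beta_C\le\sum_{v\in C}\Big[\mu_v\big(m^4+5\|(X_v,\Xi_v)\|\big)+8\cdot1_{a_v>0}\,\Sigma_v\Big].$$

*Proof.* Let $\sigma$ be the sign vector of $C$, and let $f$ equal $a$ on $C$ and zero elsewhere. Then $f_v=\psi_\sigma(Y_v)$ on $C$ and at all neighbours of $C$.

Suppose $f_v>0$. Let $e$ be $Y_v$ minus its projection onto $\mathcal K_\sigma$, so $\|e\|<1$. For every $y$,
$$\psi_\sigma(Y_v)-\psi_\sigma(Y_v+y)\le\min\{1,\ 2\langle e,y\rangle+\|y\|^2\}\le2\langle e,y\rangle+3\rho(\|y\|).$$
By (3), $\sum_{v'}w_{vv'}(Y_{v'}-Y_v)=\mu_v(Y_v-X_v)$. Hence
$$(\bar Bf)_v\le\mu_v(1+2\|Y_v\|+2\|X_v\|)+3\Sigma_v.$$
Where $f_v=0$, we have $(\bar Bf)_v\le0$. Since $\mathbf 1^\top\bar Bf=\nu^\top f\ge0$, the $\ell_1$ norm of $\bar Bf$ is at most twice the sum of its positive entries:
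$$\|\bar Bf\|_1\le2\sum_{v:f_v>0}\big[\mu_v(1+2\|Y_v\|+2\|X_v\|)+3\Sigma_v\big].\tag{11}$$

We now pass to $\varphi^C$, whose entries satisfy $\|\varphi^C_v\|\le f_v$. The third terms in (4) sum to at most $\sum_{v'\notin C}|(\bar Bf)_{v'}|$. Where $f_v=0$, we have $\|(B\varphi^C)_v\|\le|(\bar Bf)_v|$. Where $f_v>0$, equation (3) gives
$$m^5(B\varphi^C)_v=f_v\mu_v\Xi_v+\big[(\bar Bf)_v-\mu_vf_v\big]W_v+\sum_{v'}w_{vv'}(f_v-f_{v'})(U_{vv'}W_{v'}-W_v).$$
Here $\|W_v\|\le m^5$. Also $|f_v-f_{v'}|\le\min(1,2\|\Delta_{vv'}\|)$, because $\psi_\sigma$ is $2$-Lipschitz. Therefore
$$\|(B\varphi^C)_v\|\le|(\bar Bf)_v|+\mu_v(1+\|\Xi_v\|)+2\Sigma_v.$$
Substitute these bounds into (4), apply (11), and use $\|Y_v\|\le2m^{7/2}$ when $a_v>0$. ∎

**Lemma 6.** *For every $u$, we have $\mathbb E\big[1_\Omega\sum_{C\in\mathcal C_u}\beta_C\big]=O(m^{11})\,\mu_u$.*

*Proof.* On $\Omega$, it suffices to sum the bound of Lemma 5 over the nodes $v$ with $\ell(v)=u$. Fix $v$ with $R_{vu}>0$.

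*The source term.* Let $\vartheta_v=\min(\|(X_v,\Xi_v)\|,2^m)$. Its mean is $O(m^2)$, since there are at most $2m$ Cauchy coordinates. Given the clocks, its mean is increasing in $\sum_iT_{vi}^{-2}$.

Let $u\ne v$, and condition on all clocks except that of $v$. The event $\ell(v)=u$ is then empty or has the form $T_{v1}>t$. Conditioning on the latter shifts the clock of $v$ by $t$ in law, which decreases $\sum_iT_{vi}^{-2}$. Including the case $u=v$, we obtain
$$\mathbb E\big[1_{\ell(v)=u}(m^4+5\vartheta_v)\big]=O(m^4)(R_{vu}+1_{u=v}).\tag{12}$$

*The increment term.* Fix $v'$ with $w_{vv'}>0$. For each label $\ell$ with $R_{v\ell}>0$, put
$$r_\ell=R_{v'\ell}/R_{v\ell},\qquad t_\ell=|r_\ell-1|+\min(1,r_\ell)\,|U_{vv'}Q_{v'\ell}-Q_{v\ell}|.$$
The triangle inequality gives $|r_\ell U_{vv'}Q_{v'\ell}-Q_{v\ell}|\le t_\ell$. In the ordering (9) at $v$,
$$\Delta_{vv'}=\sum_i\tau_i^{-1}\big((r_{\ell_i}-1)g_i,\ (r_{\ell_i}U_{vv'}Q_{v'\ell_i}-Q_{v\ell_i})\xi_i\big).$$
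Its conditional second moment is thus at most $2m\sum_it_{\ell_i}^2/\tau_i^2$. The function $x\mapsto\rho(\sqrt x)$ is increasing, concave and subadditive, so
$$\mathbb E\big[\rho(\|\Delta_{vv'}\|)\mid\text{clocks}\big]\le2m\sum_i\rho(t_{\ell_i}/\tau_i).$$

On $\Omega\cap\{a_v>0\}$ we have $\tau_1\ge m^{-4}$, and this last event depends only on the clocks. Let $\omega(t)=t\log(1+t)$. For the first term of the sum, use $\rho(m^4t)\le2m^8\omega(t)$. For the others, use
$$\int_{m^{-4}}^\infty\rho(t/\tau)\,d\tau\le\int_{m^{-4}}^\infty\frac{2t^2\,d\tau}{\tau(\tau+t)}=2t\log(1+m^4t)\le2m^4\omega(t).$$
The labels are independent of each other and of the times. Therefore
$$\mathbb E\big[1_\Omega1_{\ell(v)=u}1_{a_v>0}\,\rho(\|\Delta_{vv'}\|)\big]\le4m^9R_{vu}\Big(\omega(t_u)+\sum_\ell R_{v\ell}\,\omega(t_\ell)\Big).$$

We have $\omega(x+y)\le4\omega(x)+4y^2$ and $\omega(|r-1|)\le2h(r)$. The latter follows from $\log(1+t)\ge2t/(2+t)$ when $r\ge1$, and from $h(r)\ge(1-r)^2/2$ when $r\le1$. Consequently,
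$$\omega(t_\ell)\le8\big[h(r_\ell)+r_\ell|U_{vv'}Q_{v'\ell}-Q_{v\ell}|^2\big].$$
Multiplying by $w_{vv'}$ and summing over $v'$ gives
$$\mathbb E\big[1_\Omega1_{\ell(v)=u}1_{a_v>0}\,\Sigma_v\big]\le32m^9\big(\mathcal I_u(v)+R_{vu}\mathcal I(v)\big).\tag{13}$$
Finally, sum $\mu_v$ times (12) and eight times (13) over $v$. Lemma 2 and $\mu_v\le\mathcal I(v)$ give the claim. ∎

**Lemma 7.** *A sample of $B$ satisfies $\mathbb EZ\succeq m^{-24}\,2^jB^{-1}B^{-\top}$.*

*Proof.* Fix $x\in(\mathbb R^k)^n$. For each $u$, define the random vector
$$\Lambda_u=\sum_v1_{\ell(v)=u}\,\psi_{\sigma(u)}(Y_v)\,\langle W_v,x_v\rangle\,\xi_{u1}.$$
Given the clocks, $\mathbb E\|W_v\|^2\|\xi_{u1}\|^2\le3k^2s_v^2$, and $Y_v$ is independent of $(W_v,\xi_{u1})$. By (10), the $v$th summand has $L^2$ norm $O(m^4)\|x_v\|$. Hence
$$\|\mathbb E[1_{\Omega^c}\Lambda_u]\|\le O(m^4)\sqrt n\,e^{-m/8}\|x\|.\tag{14}$$

On the event $\ell(v)=u$, averaging $\langle W_v,x_v\rangle\xi_{u1}$ over the marks $\xi$ gives $Q_{vu}^\top x_v/\tau_1$. The leader is independent of the sorted times and marks. Therefore
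$$\mathbb E\Lambda_u=\alpha\sum_vR_{vu}Q_{vu}^\top x_v=\alpha\mu_u(B^{-\top}x)_u.$$
Put $y_u=\mathbb E[1_\Omega\Lambda_u]/\mu_u$. By (14), Lemma 4 and $\|x\|\le18\kappa\|B^{-\top}x\|$, we have $\|y\|\ge\|B^{-\top}x\|/50$.

On $\Omega$, we have $\|\xi_{u1}\|\le m$ and
$$\Lambda_u=m^5\xi_{u1}\sum_{C\in\mathcal C_u}\langle\varphi^C,x\rangle.$$
Cauchy–Schwarz and Lemma 6 give
$$\mu_u^2\|y_u\|^2\le m^{12}\cdot O(m^{11})\mu_u\cdot\mathbb E\Big[1_\Omega\sum_{C\in\mathcal C_u}\frac{\langle\varphi^C,x\rangle^2}{\beta_C}\Big].$$
Divide by $\mu_u$ and sum over $u$. The sets $\mathcal C_u$ are disjoint on $\Omega$, and $\mu_u\ge2^j$. So $2^j\|y\|^2\le O(m^{23})\,x^\top(\mathbb EZ)x$. One more factor of $m$ absorbs the constants. ∎

### B.4 Preconditioner Proofs

Write a sample as $Z=\Phi\Phi^\top$, where the columns of $\Phi$ are $\varphi^C/\sqrt{\beta_C}$.

**Lemma 8.** *Let $i,i'\ge j$. For every realisation $\Phi$ of a sample of $A_i$ and $\Phi'$ of a sample of $A_{i'}^\top$, we have $\|\Phi'^\top A_j\Phi\|\le1$.*

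*Proof.* We have $A_j=A_i-(2^i-2^j)I$, $\mu_v\ge2^i$ and $\|\varphi_v\|\le1$. So (4) gives $\sum_v\|(A_j\varphi^C)_v\|\le\beta_C$.

Put $E_{C'C}=\langle\varphi'^{C'},A_j\varphi^C\rangle$. The clusters $C'$ are disjoint and $\|\varphi'_v\|\le1$, so $\sum_{C'}|E_{C'C}|\le\beta_C$. Transposing gives $\sum_C|E_{C'C}|\le\beta'_{C'}$. By Cauchy–Schwarz,
$$\Big|\sum_{C,C'}E_{C'C}\,y_{C'}x_C\Big|^2\le\sum_{C'}\beta'_{C'}y_{C'}^2\ \sum_C\beta_Cx_C^2.\qquad∎$$

Define
$$S_j=\sum_{i=j}^J2^iA_i^{-1}A_i^{-\top},\qquad S_j'=\sum_{i=j}^J2^iA_i^{-\top}A_i^{-1}.$$

**Lemma 9.** *For all $x,y$, we have $|x^\top A_j^{-1}y|\le3\,(x^\top S_jx)^{1/2}(y^\top S'_jy)^{1/2}$. Equivalently, $A_j^\top S_j'A_j\succeq S_j^{-1}/9$.*

*Proof.* The resolvent identity gives
$$A_j^{-1}=\sum_{i=j}^{J-1}2^iA_i^{-1}A_{i+1}^{-1}+A_J^{-1}A_JA_J^{-1}.$$
Since $\|A-I\|\le2\kappa\le2^{J-1}$, we have $\|A_J\|\le2^{J+1}$. Apply Cauchy–Schwarz to the sum and to the last term. ∎

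We use the matrix Chernoff bound [25, Theorem 1.1] in the following form. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $L$, and their sum has mean at least $\lambda I$. Then the sum is at least $\lambda I/2$, except with probability $de^{-\lambda/(8L)}$.

**Proof of Theorem 1.** Let $K=m^{24}$. Fix $j$ and any realisation $\Phi$ of a sample of $A_i$ with $i\ge j$. Lemma 8 gives $\Phi^\top A_j^\top Z'A_j\Phi\preceq I$ for every transposed sample $Z'$ at a level at least $j$.

Take expectations over $Z'$ and sum over the at most $m$ levels. Lemma 7 yields $\Phi^\top A_j^\top S'_jA_j\Phi\preceq KmI$. Lemma 9 then gives $\Phi^\top S_j^{-1}\Phi\preceq9KmI$, that is,
$$Z\preceq9Km\,S_j.$$

Thus $S_j^{-1/2}P_jS_j^{-1/2}$ is a sum of independent terms of norm at most $9Km/N$. By Lemma 7, its mean is at least $I/K$. Since $N=72K^2m^2$, the Chernoff bound fails with probability at most $nke^{-m}$. The same argument applies to $P_j'$. With probability at least $1-2^{-m}$, we therefore have
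$$P_j\succeq S_j/(2K),\qquad P_j'\succeq S_j'/(2K)\qquad\text{for all }j.\tag{15}$$
Lemma 9 now gives $\|P_j^{-1/2}A_j^{-1}(P_j')^{-1/2}\|\le6K$, which is the lower bound.

For the upper bound, $\|(P'_j)^{1/2}A_jP_j^{1/2}\|$ equals $1/N$ times the norm of the block matrix with blocks $\Phi'^\top A_j\Phi$. This matrix has at most $Nm$ block rows and columns, and each block has norm at most one. ∎

### B.5 Proof of the Main Theorem

**Balanced matrices.** Draw all Cauchy vectors in advance and consider the exact samples they define. Except with probability $2^{-m/2}$, (15) holds and every sample has $\|(X_v,\Xi_v)\|\le2^m$ and $|Y_{v,q}|\ge2^{-m}$ for all $v,q$. The last bound holds because $Y_{v,q}$ is Cauchy with scale $\sqrt{\pi/2}$, by (9). We work on this event, so the rest of the argument is deterministic.

Let $\hat A=(P'_j)^{1/2}A_jP_j^{1/2}$. Iteration (5) multiplies the error $P_j^{-1/2}(x-A_j^{-1}b)$ by $I-m^{-2}\hat A^\top\hat A$. It is therefore a contraction with factor $1-(6Km)^{-2}$.

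Each sample has norm at most one, because $\|\varphi^C\|^2\le|C|\le\beta_C$. With (15), this gives
$$2^{-J}(8K)^{-1}I\preceq P_j,\,P'_j\preceq mI.$$
So the contracting norm is equivalent to the Euclidean norm up to a polynomial in $m$ and $\kappa$.

We now follow Algorithm 1 downwards from $j=J$. At the top level, (6) contracts by $1/2$ because $\|A-I\|\le2^{J-1}$.

Suppose that all fields at levels $i\ge j$ have been computed within $2^{-3m}$. Their signs, and hence their clusters, are exact. The map $(Y_v,W_v)\mapsto\varphi_v$ is $3$-Lipschitz. Each $\beta_C$ is at least one, and its Lipschitz constant in $\varphi$ is polynomial in $n$ and $\kappa$. Hence the computed preconditioners are within $2^{-2m}$ of $P_j$ and $P_j'$ in norm.

This changes the contraction factor of (5) by at most $2^{-m}$. We obtain solvers for $A_j$ and $A_j^\top$ that take $m^{O(1)}\log(2/\epsilon)$ steps. The row and column sums of $\bar A_j^{-1}$ are at most $2^{-j}$, so $\|A_j^{-1}\|\le2^{-j}$. Iteration (6) at level $j-1$ therefore contracts by $1/2$. It computes the next fields within $2^{-3m}$ in $m^{O(1)}$ steps, which completes the induction.

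All intermediate numbers are bounded by $2^{O(m)}$. Rounding messages introduces additive errors into contractions whose margins are $m^{-O(1)}$. These errors are amplified by at most $2^{O(m)}$, so $O(m+\log(1/\epsilon))$ bits suffice. This proves the theorem for balanced matrices and their transposes.

**Dominant matrices.** Let $\bar M=\langle M\rangle$ and $\bar M_j=\bar M+(2^j-1)I$. Since $\bar M_jz\ge2^jz$, the inverse $\bar M_j^{-1}$ is nonnegative. Its operator norm is at most $2^{-j}$ for the norm $\max_v|x_v|/z_v$. In particular, its entries are at most $\kappa$.

Call $\zeta,\zeta'\in[1,(n\kappa)^{O(1)}]^n$ a *scaling* of $\bar M_j$ if $\bar M_j\zeta\ge\mathbf 1$ and $\bar M_j^\top\zeta'\ge\mathbf 1$. Then $\operatorname{diag}(\zeta')\bar M_j\operatorname{diag}(\zeta)$ is $(n\kappa)^{O(1)}$-balanced. By the first part, a scaling provides solvers for $\bar M_j$ and its transpose.

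The off-diagonal entries of $\bar M$ have modulus at most $\kappa^2$. So the all-ones vectors are a scaling at level $J'=\lceil\log_2(n\kappa^2+1)\rceil$. Given a scaling at level $j+1$, iterate
$$x\leftarrow\bar M_{j+1}^{-1}(\mathbf 1+2^jx).$$
This contracts by $1/2$ in the norm above and converges to $\bar M_j^{-1}\mathbf 1$. The transposed iteration contracts in the dual norm and converges to $\bar M_j^{-\top}\mathbf 1$.

Let $\kappa'=\kappa+2^{J'}$, which bounds the diagonal of $\bar M_j$. Both limits have entries in $[1/\kappa',n\kappa]$. After $O(\log(n\kappa))$ sufficiently accurate solves, the approximations have entries at least $1/(2\kappa')$. Their images under $\bar M_j$ and $\bar M_j^\top$, respectively, have entries at least $1/2$. Multiplying them by $2\kappa'$ gives a scaling at level $j$. We build a fresh solver from each scaling, so after $J'$ set-up phases we have a scaling of $\bar M$.

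Finally, put
$$A_{vv'}=\zeta'_v\,\bar M_{vv}\,M_{vv}^{-1}M_{vv'}\,\zeta_{v'}.$$
Since $\|\bar M_{vv}M_{vv}^{-1}\|\le1$, this matrix is $(n\kappa)^{O(1)}$-balanced, with $\bar A=\operatorname{diag}(\zeta')\bar M\operatorname{diag}(\zeta)$. Only one-sided bounds on the singular values of the blocks are used, so inverse-polynomial approximations to them suffice.

The system $Mx=b$ is equivalent to
$$(Ay)_v=\zeta'_v\bar M_{vv}M_{vv}^{-1}b_v,\qquad x_v=\zeta_vy_v.$$
These transformations are local, and they enlarge right-hand sides and errors by at most $(n\kappa)^{O(1)}$. One more application of the first part therefore gives the stated step counts. A union bound over the $O(\log(n\kappa))$ set-up phases, with $c_0$ large in terms of $c$, proves Theorem 2. ∎
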